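# VC-dimension bounds for piecewise linear neural networks with infinitely many pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VC-dimension of a piecewise linear network with $W$ weights and $L$ layers is $O(WL\log W)$, provided the activation function has finitely many pieces. We study what happens when this hypothesis is dropped. Suppose the activation is continuous, has infinitely many pieces, and satisfies a scaling law $\sigma(Bx)=A\sigma(x)$. We prove that every architecture still has finite VC-dimension, and that the growth rate is decided by the arithmetic of $A$ and $B$. If $\log A/\log B$ is rational, the dependence on depth is polynomial and at least quadratic. If it is irrational, the dependence is exponential.

For example, the convex polygon through the points $(2^n,A^n)$, $n\in\mathbb Z$, gives linear dependence on depth for $A=2$, where it is the ReLU. It gives exponential dependence for $A=3$, and polynomial dependence again for $A=4$.

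**Keywords:** VC-dimension, pseudodimension, neural networks, piecewise linear activation functions, bit extraction

## 1. Introduction

In the distribution-free setting, the number of examples a neural network needs in order to generalize is governed by its VC-dimension (see Anthony and Bartlett, 1999).

**Definition 1 (growth function, VC-dimension).** Let $\mathcal F$ be a class of real-valued functions, and let $\operatorname{sgn}(z)=\mathbf 1[z>0]$. The *growth function* $\Pi(m)$ is the maximum, over inputs $x_1,\dots,x_m$, of the number of vectors $(\operatorname{sgn}f(x_1),\dots,\operatorname{sgn}f(x_m))$ with $f\in\mathcal F$. The inputs are *shattered* if all $2^m$ vectors occur. The *VC-dimension* is the supremum of the sizes of shattered sets.

The pseudodimension of a network is at least its VC-dimension, and at most the VC-dimension obtained by joining one more input to the output unit. So our bounds apply to it too.

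Bartlett, Harvey, Liaw and Mehrabian (2019) proved that a network with $W$ parameters, $L$ layers and a piecewise linear activation with $p$ pieces has VC-dimension $O(WL\log(pW))$. They also gave a nearly matching lower bound for the ReLU. They noted that the dependence on depth varies with the activation: it is absent for constant pieces, linear for linear pieces, and at most quadratic for polynomial pieces.

Their upper bound says nothing when $p=\infty$, and periodic activations show that the VC-dimension can then be infinite. We ask whether there is anything in between. *Can a piecewise linear activation with infinitely many pieces give every architecture finite VC-dimension, and if so, how does that dimension depend on depth?*

Theorem 7 below rules out breakpoints at $n$, at $n^2$ and at $n!$. It leaves room for geometric progressions, which suggests the following weakening of the homogeneity of the ReLU.

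**Definition 2 (self-similar activation).** A function $\sigma:\mathbb R\to\mathbb R$ is *self-similar* if there are $A,B>1$ such that $\sigma(Bx)=A\sigma(x)$ for all $x$, and $\sigma$ is piecewise linear with finitely many pieces on $\{x:1\le|x|<B\}$. We write $\alpha=\log A/\log B$.

Such a function has infinitely many pieces as soon as it has a nonzero breakpoint. Our running example is $\sigma_A$, which vanishes for $x\le0$ and interpolates linearly between the points $(2^n,A^n)$, $n\in\mathbb Z$. It is nondecreasing and convex for $A\ge2$, and $\sigma_2$ is the ReLU.

### 1.1 Our results

Let $d_\sigma(W,L)$ be the largest VC-dimension of a network with activation $\sigma$, at most $W$ parameters and at most $L$ layers. Constants may depend on $\sigma$ but on nothing else.

**Theorem 3 (Main lower bound).** *Let $\sigma$ be continuous and self-similar, with a nonzero breakpoint. There is a constant $C$ such that, whenever $W>CL>C^2$:*

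*(a) $d_\sigma(W,L)\ge WL^2\log(W/L)/C$;*

*(b) if $\alpha$ is irrational, then $d_\sigma(W,L)\ge W2^{L/6}/C$.*

The proof is in Section 2. Part (a) exceeds the ReLU lower bound by a factor of $L$. With $L=\Theta(W)$ it gives $\Omega(W^3)$, whereas finitely many polynomial pieces allow only $O(W^2)$ (Goldberg and Jerrum, 1995). The usual bit extraction technique stores a string of bits in each weight. We store a list of strings for (a), and a complete binary tree for (b).

**Remark 4.** These results concern exact real arithmetic. By the $O(WL\log(pW))$ bound, any construction achieving (b) with $W=O(L)$ must use a number of pieces that is doubly exponential in $L$.

Only first-layer weights vary in our constructions. When $A=B$, no construction of that kind can improve (a) by more than the difference between the logarithms.

**Theorem 5.** *Let $\sigma$ be self-similar with $A=B$. Fix the weights of all edges between computation units at arbitrary values, and let the other parameters vary. The resulting class has VC-dimension $O(WL^2\log W)$.*

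The proof is in Section 3. In this setting, under the hypotheses of Theorem 3 and for $L\le W^{0.99}$, the largest VC-dimension is therefore $\Theta(WL^2\log W)$.

Our next theorem lets all parameters vary and allows any $A$ and $B$.

**Theorem 6 (Main upper bound).** *Let $\sigma$ be self-similar, and not necessarily continuous. Then*
$$d_\sigma(W,L)=\begin{cases}O(W^2L^5\log^3W)&\text{if }\alpha\text{ is rational},\\ O(W^2\,5^L\log^3W)&\text{if }\alpha\text{ is irrational}.\end{cases}$$

The proof is in Section 4. Under the hypotheses of Theorem 3 we obtain the dichotomy
$$d_\sigma(W,L)=\begin{cases}W^{\Theta(1)}&\text{if }\alpha\text{ is rational},\\ W^{\Theta(1)}\,2^{\Theta(L)}&\text{if }\alpha\text{ is irrational}.\end{cases}$$
For instance, the proof of Theorem 3(b) gives one $\sigma_3$ architecture with $O(k)$ parameters that computes every Boolean function of $k$ variables. A $\sigma_4$ architecture needs $2^{\Omega(k)}$ parameters to do so. We do not determine the exponents in the dichotomy. In particular, we do not know whether $W^2$ can be replaced by $W$ in Theorem 6.

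Our last result shows that breakpoints which drift away from geometric spacing, in either direction, destroy finiteness.

**Theorem 7.** *Let $\sigma$ be continuous and piecewise linear, and let $0<t_1<t_2<\cdots$ be consecutive breakpoints. Put $g_n=\ln(t_{n+1}/t_n)$. Suppose that $g_{n+1}/g_n\to1$, and that $g_n$ tends to $0$ or to $\infty$. Then a fixed three-layer architecture with activation $\sigma$ has infinite VC-dimension.*

The proof is in Section 5. The hypothesis holds for $t_n=n^\gamma$ with $\gamma>0$, for $t_n=n!$, and for $t_n=2^{n^\gamma}$ with any positive $\gamma\ne1$.

For continuous, non-affine, piecewise linear activations, the bounds can be summarized as follows, up to constant factors.

- **Finitely many pieces.** Between $WL\log(W/L)$ and $WL\log W$ (Bartlett et al., 2019).
- **Infinitely many pieces, self-similar, $\alpha$ rational.** Between $WL^2\log(W/L)$ and $W^2L^5\log^3W$ (this paper).
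- **Infinitely many pieces, self-similar, $\alpha$ irrational.** Between $W2^{L/6}$ and $W^25^L\log^3W$ (this paper).
- **Breakpoints as in Theorem 7.** Infinite (this paper).

### 1.2 Related Work

Our proofs build on the bit extraction technique and the layer-by-layer partition of parameter space, both from Bartlett, Maiorov and Meir (1998). Extracting several bits per layer is due to Bartlett et al. (2019).

Outside the piecewise polynomial case, Karpinski and Macintyre (1997) proved polynomial bounds for Pfaffian activations. Finiteness holds for every activation definable in an o-minimal structure (see Kratsios et al., 2026). An activation with infinitely many isolated breakpoints belongs to neither class. In the other direction, Sontag (1992) gave a smooth sigmoid with infinite VC-dimension. Shen, Yang and Zhang (2021) used the floor function to accelerate bit extraction, and Yarotsky (2021) used irrational windings of a torus to build universal approximators of fixed size. Theorem 3(b) also uses an irrational rotation, but here the VC-dimension remains finite.

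The closest earlier results are in model theory. Van den Dries (1985) studied the real field with a predicate for $2^{\mathbb Z}$. Günaydın and Hieronymi (2011) showed that all families definable in it have finite VC-dimension. This gives finiteness in Theorem 6 when $A$ and $B$ are powers of two, but no polynomial bound. That approach cannot handle $\sigma_3$, since the real field with both $2^{\mathbb Z}$ and $3^{\mathbb Z}$ defines the integers (Hieronymi, 2010). To our knowledge, even finiteness is new in the irrational case.

The upper bounds use three further standard ideas. These are bases of maximal determinant, maximal dissociated sets (see Tao and Vu, 2006), and the fact that a vanishing sum has two dominant terms, which underlies logarithmic limit sets (Bergman, 1971).

### 1.3 Notation

We use the model of Bartlett et al. (2019). An architecture is a directed acyclic graph with one sink. The sources are inputs, and the other nodes are computation units. The parameters are a weight for each edge and a bias for each unit. The *net input* of a unit is its bias plus the weighted sum of the outputs of its predecessors. Hidden units apply $\sigma$ to the net input, and the sink outputs it unchanged. The layer of a unit is the length of the longest path ending there.

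Replacing $(A,B)$ by $(A^j,B^j)$ preserves Definition 2 and the value of $\alpha$, so we assume $B\ge2$. Partition $\{1\le|x|<B\}$ into intervals $I_1,\dots,I_p$ with $\sigma(x)=c_\tau x+d_\tau$ on $I_\tau$. The *exponent* of $z\ne0$ is $e=\lfloor\log_B|z|\rfloor$, and its *type* is the index $\tau$ with $zB^{-e}\in I_\tau$. We give $z=0$ exponent $0$ and type $0$, and set $c_0=d_0=0$. In all cases
$$\sigma(z)=c_\tau(A/B)^{e}z+d_\tau A^{e}.\tag{1}$$
We write $\{t\}$ for the fractional part of $t$, and $\|t\|$ for its distance to the nearest integer.

## 2. Proof of Theorem 3

We first show that our constructions may use ReLU and identity units freely.

**Lemma 8.** *Let $\sigma$ be continuous, and affine with different slopes on the two sides of some point $t$. Take a network of $\sigma$, ReLU and identity units, with finitely many inputs and finitely many parameter vectors. There is a network using only $\sigma$, with the same depth and at most four times as many parameters, that reproduces all the outputs.*

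*Proof.* Choose $t'$ inside a piece with nonzero slope. Only finitely many net inputs $z$ occur. For small $\varepsilon>0$, both $z$ and $\max(0,z)$ are therefore fixed affine combinations of $\sigma(t+\varepsilon z)$ and $\sigma(t'+\varepsilon z)$. Replace each hidden ReLU or identity unit by these two units, and absorb the affine combination into its successors. ∎

For $b\in\{0,1\}$ and $0\le z\le K$ we have $bz=\max(0,z+Kb-K)$. So two layers suffice to *select* one of several nonnegative values according to input bits. The constant $K$ is chosen last, larger than all the finitely many values that occur.

Both constructions use the following block.

**Lemma 9.** *There are $\eta\in(0,1/2)$ and a two-layer network of constant size that maps $x=B^{e+s}$, for every $e\in\mathbb Z$ and $|s|\le\eta$, to*
$$\operatorname{head}(x)=A^e,\qquad \operatorname{tail}(x)=A^e(B^s-1).$$

*Proof.* The two pieces meeting at a nonzero breakpoint have different slopes. By continuity, they also have different intercepts. So some piece has nonzero slope, and some piece has nonzero intercept.

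Let $w\ne w'$ be interior points of a piece $cz+d$. For small $|s|$ we have $\sigma(wx)=A^e(cwB^s+d)$, and likewise for $w'$. Hence
$$\sigma(wx)-\sigma(w'x)=c(w-w')A^eB^s,\qquad w'\sigma(wx)-w\sigma(w'x)=d(w'-w)A^e .$$
Both outputs are thus linear combinations of four $\sigma$ units. ∎

**Proof of part (a).** Let $n,k,r$ be positive integers, and put $q=2^r$ and $N=q^k$. Choose integers $o_1,\dots,o_k$ successively so that
$$B^{o_{i+1}+N}\le A^{o_i}(B^\eta-1).$$
We encode a list $\nu_1,\dots,\nu_k\in\{0,\dots,N-1\}$ as follows. Put $e_i=o_i+\nu_i$, and define
$$x_k=B^{e_k},\qquad x_i=B^{e_i}\left(1+A^{-e_i}x_{i+1}\right)\quad(i<k).$$
Backward induction gives $B^{e_i}\le x_i\le B^{e_i+\eta}$. Therefore $\operatorname{head}(x_i)=A^{o_i}A^{\nu_i}$, and $\operatorname{tail}(x_i)=x_{i+1}$ for $i<k$. We call $x_1$ the code of the list.

The input to the network is a triple of standard basis vectors from $\mathbb R^n\times\mathbb R^k\times\mathbb R^{rk}$. The first unit has $n$ codes as its weights, and the first vector picks one of them. A chain of $k$ blocks from Lemma 9 computes all its heads. The second vector then selects one value $A^{\nu_i}$.

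It remains to read the bits of an exponent. Suppose we hold $A^\nu$ with $0\le\nu<q^j$. The leading base-$q$ digit $d$ of $\nu$ is determined by which of the $q$ disjoint intervals
$$\left[A^{dq^{j-1}},\ A^{(d+1)q^{j-1}-1}\right],\qquad 0\le d<q,$$
contains $A^\nu$. On each interval the $r$ bits of $d$ are constant, and $A^{\nu-dq^{j-1}}$ is linear in $A^\nu$. Interpolate these $r+1$ functions linearly across the gaps. They are then computed by $2q$ ReLU units followed by $r+1$ identity units. Doing this for $j=k,\dots,1$ produces all $rk$ bits of $\nu$, and the third input vector selects one of them.

The network has at most $4k+5$ layers and $n+O(kr2^r)$ parameters. Since the $n$ lists are arbitrary, it shatters all $nrk^2$ inputs. Take
$$k=\lfloor(L-5)/4\rfloor,\qquad r=\lfloor\tfrac12\log_2(W/L)\rfloor,\qquad n=\lfloor W/8\rfloor,$$
and apply Lemma 8. ∎

For part (b) we use the coordinate $t=\log_Bx$. On the set $\Omega=\{t:0<\{t\}<\eta\}$, the head and tail become
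$$H(t)=\alpha\lfloor t\rfloor,\qquad T(t)=\alpha\lfloor t\rfloor+\log_B\left(B^{\{t\}}-1\right).$$
Define $G_0=T$ and $G_1=T\circ H$, both on the domain $\Omega\cap H^{-1}(\Omega)$. These will be the two children of a node in a binary tree.

Recall that the *Bohr topology* on $\mathbb R$ is the weakest topology in which all characters $t\mapsto\exp(2\pi\mathrm i\omega t)$ are continuous. Its basic open sets are
$$\{t:\|\omega_i(t-t_0)\|<\varepsilon\text{ for }i=1,\dots,r\}.$$
Each such set meets every sufficiently long interval. Indeed, the image of $t\mapsto(\omega_it)_i$ in the torus has a finite $\varepsilon$-net, so every real number can be moved into the set by one of finitely many shifts.

**Lemma 10.** *Let $\alpha$ be irrational. If $X_0$ and $X_1$ are nonempty and Bohr-open, then so is $G_0^{-1}(X_0)\cap G_1^{-1}(X_1)$.*

*Proof.* The set $\Omega$ is Bohr-open. On it, each of $H$ and $T$ equals $\alpha t$ plus a continuous real function of $\exp(2\pi\mathrm it)$. So both maps are continuous from the Bohr topology to itself, which proves openness.

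For nonemptiness, we first find an integer $e$ with $\alpha e\in\Omega$ and $T(\alpha e)\in X_1$. Choose a basic open set inside $X_1$, with frequencies $\omega_i$ and radius $3\varepsilon$. Let $Y$ be the set with the same center and frequencies and with radius $\varepsilon$. Let $R$ be such that $Y$ meets every interval of length $R$, and put $\omega=\max(1,\max_i|\omega_i|)$. Fix positive integers $j_0<j_1$ such that the numbers $\log_Bj$, for $j_0\le j\le j_1$, span a length of at least $R$ with gaps smaller than $\varepsilon/\omega$.

By Dirichlet's simultaneous approximation theorem, there is a sequence of nonzero integers $q$ along which $\|\alpha q\|$ and all $\|\omega_i\alpha^2q\|$ tend to $0$. Since $\alpha$ is irrational, $\|\alpha q\|\ne0$. Changing the sign of $q$ where necessary, we may assume that $s=\{\alpha q\}$ is positive and tends to $0$. Far enough along the sequence, every $j\in[j_0,j_1]$ satisfies $\{\alpha jq\}=js<\eta$, and
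$$T(\alpha jq)=j\alpha^2q+\big[\log_Bj+\log_B(s\ln B)\big]+o(1),$$
uniformly in $j$. For each $q$, some $j$ puts the bracketed term within $\varepsilon/\omega$ of $Y$. The other two terms, multiplied by any $\omega_i$, tend to $0$ modulo $1$. So eventually $e=jq$ satisfies $T(\alpha e)\in X_1$.

Every $t\in(e,e+\eta)$ now has $G_1(t)\in X_1$. The map $G_0$ sends this interval onto a half-line, which meets $X_0$. ∎

**Proof of part (b).** We claim that every $\phi:\{0,1\}^k\to\{0,1\}$ has a nonempty Bohr-open set $X_\phi$ with the following property. For $t\in X_\phi$ and $b\in\{0,1\}^k$, the number $G_{b_k}\circ\cdots\circ G_{b_1}(t)$ is defined, and it lies in $\Omega$ if $\phi(b)=1$ and in $-\Omega$ otherwise. For $k=0$, take $\Omega$ or $-\Omega$. For $k>0$, apply Lemma 10 to the sets for $\phi(0,\cdot)$ and $\phi(1,\cdot)$. This proves the claim. Fix $t\in X_\phi$, and call $B^t$ the code of $\phi$.

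The input is a standard basis vector of $\mathbb R^n$ together with $b\in\{0,1\}^k$. The first unit picks one of $n$ codes. Step $i$ computes $\operatorname{tail}(x)$ and $\operatorname{tail}(\operatorname{head}(x))$ from the current value $x$, and selects one of them according to $b_i$. This takes six layers. After $k$ steps the network outputs the tail of the current value, which is positive exactly when $\phi(b)=1$.

The network has at most $6k+3$ layers and $n+O(k)$ parameters, and it shatters $n2^k$ inputs. Take $k=\lfloor(L-3)/6\rfloor$ and $n=\lfloor W/8\rfloor$, and apply Lemma 8. ∎

## 3. Proof of Theorem 5

From now on a *sign pattern* has entries in $\{-,0,+\}$. We use Warren's (1968) bound in the following form. It follows from Bartlett et al. (1998, Lemma 1), applied to the polynomials and their negatives, and is trivial when $2r<n$.

**Lemma 11.** *Any $r\ge1$ real polynomials in $n$ variables, of degree at most $d$ where $d\ge1$, have at most $(22rd)^n$ sign patterns.*

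Fix inputs $x_1,\dots,x_m$ and put $M=mW$. Let $\mathcal I_\ell$ be the set of pairs consisting of one of these inputs and a hidden unit in layer at most $\ell$. Thus $|\mathcal I_\ell|\le M$. For a parameter vector $a$, each index $i\in\mathcal I_\ell$ has a net input $z_i$, with an exponent $e_i$ and a type. A finite partition of parameter space cannot make the exponents constant. We will instead make most of them depend on a few.

*Proof of Theorem 5.* Let $a$ be the vector of free parameters. For $\ell=0,\dots,L-1$ we construct a partition of parameter space such that, on each cell:

1. the types of all indices in $\mathcal I_\ell$ are constant;
2. there is a set $J\subseteq\mathcal I_\ell$ with $|J|\le W\ell$ such that, for each $i\in\mathcal I_\ell$ of nonzero type, $e_i-e_j$ is constant for some $j\in J$.

For $\ell=0$ we take a single cell. Consider a cell at stage $\ell$. Since $A=B$, equation (1) reads $\sigma(z)=c_\tau z+d_\tau B^e$. The weights between units are fixed, so every net input in layer $\ell+1$ is a fixed linear form in
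$$u=\big(a,(B^{e_j})_{j\in J}\big)\in\mathbb R^n,\qquad n\le W(\ell+1).$$
Split the cell according to which of these forms vanish. Let $(F_i)$ list the nonvanishing ones together with the coordinates $B^{e_j}$, $j\in J$. Then $e_i=\lfloor\log_B|F_i(u)|\rfloor$ for every index on the list. If the list is empty, the step is complete.

Otherwise, among the bases $(F_j)_{j\in J'}$ of the span of the list, choose one that maximizes
$$|\det(F_j)_{j\in J'}|\Big/\prod_{j\in J'}|F_j(u)|,$$
where determinants refer to fixed coordinates on the span. We have $|J'|\le n$. Split the cell according to $J'$, which has at most $(M+1)^n$ values, and write $F_i=\sum_{j\in J'}b_{ij}F_j$. Exchanging $j$ for $i$ multiplies the maximized quantity by $|b_{ij}F_j(u)/F_i(u)|$. Hence
$$\max_j|b_{ij}F_j(u)|\le|F_i(u)|\le n\max_j|b_{ij}F_j(u)|.$$
So $e_i=e_j+b$ for some $j\in J'$ and some integer $b$ within $1+\log_Bn$ of $\log_B|b_{ij}|$. This leaves $O(n^2)$ candidate pairs $(j,b)$ for each $i$.

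Put $y_j=B^{e_j}$ for $j\in J'$. Consider the linear forms $F_i(u)-\beta B^by_j$, where $(j,b)$ is a candidate for $i$ and $\beta$ is an endpoint of one of $I_1,\dots,I_p$. These endpoints include $\pm1$ and $\pm B$. The signs of the forms therefore determine which candidates are correct, and also the types in layer $\ell+1$. Splitting according to these signs establishes both properties with $J'$ in place of $J$, since earlier indices are tied to $J'$ through $J$.

There are $O(Mn^2)$ forms in at most $2n$ variables. By Lemma 11, each stage multiplies the number of cells by $(mW)^{O(WL)}$. On a final cell the outputs are again linear forms in at most $WL$ variables. Thus $\Pi(m)\le(mW)^{O(WL^2)}$, and $\Pi(m)=2^m$ forces $m=O(WL^2\log W)$. ∎

## 4. Proof of Theorem 6

Now the net inputs are no longer linear. We will confine the vector of exponents to one of a small number of affine subspaces, on each of which there are few distinct integer linear forms.

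The multiplicative group generated by $A$ and $B$ is free abelian. Its rank is $\rho=1$ if $\alpha$ is rational, and $\rho=2$ otherwise. Fix a basis $\theta_1,\dots,\theta_\rho$. Let the integer $\kappa\ge1$ bound the absolute values of the coordinates of $A$, $B$ and $A/B$ in this basis.

Suppose that $x_1,\dots,x_m$ are shattered, and keep the notation of Section 3. Set
$$D=\kappa L,\qquad Q=2MD,\qquad t_\ell=Q^{L+1-\ell},\qquad w=\lceil W\log_2(t_0+1)\rceil,$$
$$g_0=0,\qquad g_\ell=w+\rho\,g_{\ell-1},\qquad k=g_L+1.$$
We will prove that
$$m=O(Lk^2\log Q).\tag{2}$$
This is immediate if $m<k$, so assume $k\le m$. Then $W\le k\le Q\le t_\ell\le2^k$ for $0\le\ell\le L$.

A *flat* is a nonempty affine subspace $V$ of a coordinate space $\mathbb R^{\mathcal I}$. Two vectors $\gamma,\gamma'\in\mathbb Z^{\mathcal I}$ are *equivalent on $V$* if $(\gamma-\gamma')\cdot e$ is constant for $e\in V$. Let $N_V(t)$ be the number of equivalence classes among the vectors with $\|\gamma\|_1\le t$. Call $V$ *small* if $N_V(k)<2^k$.

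Let $\mathcal P_V(t)$ be the space of functions on $\mathbb R^W\times V$ spanned by
$$(a,e)\mapsto P(a)\prod_{s=1}^{\rho}\theta_s^{\gamma_s\cdot e},$$
where $P$ is a monomial of degree at most $t$ and the $\gamma_s$ are integer vectors with $\|\gamma_s\|_1\le t$. We have $\mathcal P_V(t)\mathcal P_V(t')\subseteq\mathcal P_V(t+t')$. Equivalent vectors give proportional functions, so
$$\dim\mathcal P_V(t)\le(t+1)^W N_V(t)^{\rho}.\tag{3}$$
The power $\rho$ in (3) is the only difference between the two cases of the theorem.

**Lemma 12.** *Let $V$ be small. Consider $r\ge1$ functions of the form*
$$F(a,e)-b\prod_j y_j^{\epsilon_j},$$
*where $F\in\mathcal P_V(D)$, $b\in\mathbb R$, $\epsilon_j\in\{0,\pm1\}$, and $y$ is a common vector of at most $k$ positive variables. These functions have at most $(rQ)^{O(k)}$ sign patterns.*

*Proof.* Let $J\subseteq\mathcal I$ be a maximal set whose subsets have pairwise inequivalent indicator vectors. Since $V$ is small, $|J|<k$. For $i\notin J$, two distinct subsets of $J\cup\{i\}$ are equivalent, and exactly one of them contains $i$. So on $V$ every coordinate $e_i$ is a constant plus a $\{0,\pm1\}$-combination of the $e_j$, $j\in J$.

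Regard the quantities $\theta_s^{e_j}$, $j\in J$, as independent positive variables. The given functions become Laurent polynomials in at most $W+2k+k\le4k$ variables, with all exponents in $[-D,D]$. Negative exponents occur only on positive variables. Multiplying by a positive monomial gives polynomials of degree at most $8kD$, and Lemma 11 applies. ∎

The next lemma is the main step.

**Lemma 13.** *Let $V$ be small, let $k\le t\le2^k$ be an integer, and suppose that $h=\dim\mathcal P_V(Qt)<2^k$. Let $F_i\in\mathcal P_V(D)$ for $i\in\mathcal I'$, where $|\mathcal I'|\le M$. For each $u\in\mathbb R^W\times V$ at which no $F_i$ vanishes, put*
$$e'(u)=\big(\lfloor\log_B|F_i(u)|\rfloor\big)_{i\in\mathcal I'}.$$
*These vectors are covered by $Q^{O(k^2)}$ flats $V'\subseteq\mathbb R^{\mathcal I'}$, each with $N_{V'}(t)\le h$.*

*Proof.* We first show how to produce equations for $e'(u)$. Let $\Gamma$ be a set of integer vectors with $\|\gamma\|_1\le t$ and $h<|\Gamma|\le2^k$. The products $\prod_iF_i^{\gamma_i+t}$, $\gamma\in\Gamma$, have nonnegative exponents summing to at most $2Mt$, so they lie in $\mathcal P_V(Qt)$. Fix a nontrivial linear relation among them, with coefficients $b_\gamma$ independent of $u$.

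At the point $u$, the largest term of this relation in absolute value is nonzero, and it is at most $2^k$ times the second largest. Let these terms belong to $\gamma$ and $\gamma'$. Taking logarithms and rounding gives
$$\Big|(\gamma-\gamma')\cdot e'(u)+\log_B|b_\gamma/b_{\gamma'}|\Big|\le k+2t\le3t.$$
Thus $e'(u)$ satisfies an equation from a list $\mathcal E(\Gamma)$ that does not depend on $u$. Each equation on the list has the form $(\gamma-\gamma')\cdot e'=b$, with distinct $\gamma,\gamma'\in\Gamma$ and $b\in\mathbb Z$. Moreover $|\mathcal E(\Gamma)|\le4^k\cdot7t\le2^{6k}$.

*Step 1: reducing the dimension below $k$.* For each $k$-element set $K\subseteq\mathcal I'$, let $\Gamma_K$ consist of the indicator vectors of its subsets. Let $\mathcal E$ be the union of the lists $\mathcal E(\Gamma_K)$. It has at most $M^k2^{6k}$ equations, all with coefficients in $\{0,\pm1\}$.

Given $u$, choose a maximal set $J\subseteq\mathcal I'$ that does not contain the support of any equation of $\mathcal E$ satisfied by $e'(u)$. Every $k$-element set contains such a support, so $|J|<k$. By maximality, for each $i\notin J$ some satisfied equation of $\mathcal E$ can be written as
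$$e'_i=b+\sum_{j\in J}\epsilon_je'_j,\qquad b\in\mathbb Z,\quad\epsilon_j\in\{0,\pm1\}.\tag{4}$$
Let $V^*$ be the flat defined by all satisfied equations of $\mathcal E$ of this shape. It contains $e'(u)$ and has dimension less than $k$.

We count the possible flats $V^*$. There are at most $(M+1)^k$ choices of $J$. Fix one, and put $y_j=B^{e'_j(u)}$ for $j\in J$. Equation (4) holds exactly when
$$B^{b}\prod_jy_j^{\epsilon_j}\le|F_i(u)|<B^{b+1}\prod_jy_j^{\epsilon_j}.$$
So $V^*$ is determined by the sign pattern at $(u,y)$ of at most $4|\mathcal E|$ functions as in Lemma 12. In total there are $Q^{O(k^2)}$ possibilities.

*Step 2: reducing the number of classes.* Start with $V'=V^*$. While $N_{V'}(t)>h$, choose a set $\Gamma$ of $h+1$ pairwise inequivalent vectors with $\|\gamma\|_1\le t$, by a rule depending only on $V'$. Intersect $V'$ with an equation of $\mathcal E(\Gamma)$ that $e'(u)$ satisfies. The left side of that equation is not constant on $V'$, so the dimension drops.

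A single point has only one class, so the process stops within $k$ steps. Each step has at most $2^{6k}$ outcomes. Hence each $V^*$ leads to at most $2^{6k^2}$ final flats. ∎

*Proof of Theorem 6.* For $\ell=0,\dots,L-1$ we construct a partition of $\mathbb R^W$ such that, on each cell:

1. the types of all indices in $\mathcal I_\ell$ are constant;
2. the vector $(e_i)_{i\in\mathcal I_\ell}$ lies in a fixed flat $V$ with $N_V(t_\ell)\le2^{g_\ell}$.

Such a flat is small, because $t_\ell\ge k$ and $g_\ell<k$. For $\ell=0$, take one cell and the one-point space $\mathbb R^{\emptyset}$.

Consider a cell at stage $\ell-1$, with flat $V$. By (1) and induction on the layers, each net input $z_i$ in layer $\ell$ is given on the cell by a fixed expression $Z_i(a,e)$. This expression is a linear combination of the functions spanning $\mathcal P_V(\kappa\ell)\subseteq\mathcal P_V(D)$. We refine the cell three times.

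First, split according to which $Z_i$ vanish. By Lemma 12 this gives $Q^{O(k)}$ parts.

Second, on each part define $F_i=B^{e_i}$ for $i\in\mathcal I_{\ell-1}$. For $i$ in layer $\ell$, define $F_i=Z_i$ if $z_i\ne0$, and $F_i=1$ otherwise. Then $F_i\in\mathcal P_V(D)$ and $e_i=\lfloor\log_B|F_i|\rfloor$ for every $i\in\mathcal I_\ell$. Since $Qt_\ell=t_{\ell-1}$, inequality (3) gives
$$\dim\mathcal P_V(Qt_\ell)\le2^{w+\rho g_{\ell-1}}=2^{g_\ell}<2^k.$$
Lemma 13 with $t=t_\ell$ splits the part into $Q^{O(k^2)}$ sets, each with a flat $V'$ satisfying property 2.

Third, split according to the signs of $Z_i-\beta B^{e_i}$, where $i$ is in layer $\ell$ and $\beta$ is an endpoint of one of $I_1,\dots,I_p$. These signs determine the new types. The expressions define elements of $\mathcal P_{V'}(D)$, so Lemma 12 bounds the number of parts by $Q^{O(k)}$. This completes stage $\ell$.

On a cell at stage $L-1$, the $m$ outputs lie in $\mathcal P_V(D)$ and have $Q^{O(k)}$ sign patterns. Therefore $2^m\le Q^{O(Lk^2)}$, which proves (2).

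Finally, put $\Lambda=1+\rho+\dots+\rho^{L-1}$. Since $L\le W$, we have $\log Q=O(\log(mW))$ and $k=w\Lambda+1=O(WL\Lambda\log(mW))$. So (2) gives $m=O(W^2L^3\Lambda^2\log^3(mW))$, and hence
$$m=O\big(W^2L^3\Lambda^2\log^3(W\Lambda)\big).$$
If $\alpha$ is rational, then $\Lambda=L$. Otherwise $\Lambda<2^L$, and $L^64^L=O(5^L)$. These are the two stated bounds. ∎

## 5. Proof of Theorem 7

The idea is that a small network can test whether an interval contains a breakpoint. Tests made where the spacings are very different behave like different digits of one number.

Consider the network with two inputs that computes
$$f_a(x,x')=\left|\sigma(ax)+\sigma(ax')-2\sigma\!\left(a\,\frac{x+x'}2\right)\right|.$$
The absolute value uses two ReLU units, which Lemma 8 removes in a fixed three-layer architecture. For $a>0$ and $x<x'$, the output is zero if $(ax,ax')$ contains no breakpoint. It is positive if the interval contains exactly one.

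Fix $m$ and put $s_n=\ln t_n$. The sequence $\ln g_n$ tends to $\pm\infty$ in steps that tend to $0$. So there are arbitrarily large indices $n_1,\dots,n_m$ for which the numbers $\gamma_j=g_{n_j}$ satisfy
$$20\le\gamma_j/\gamma_{j+1}\le40\qquad(1\le j<m).$$
We have $\gamma_1\le40^m\gamma_j$ and $g_{n+1}/g_n\to1$. We may therefore take the indices so large that every gap $(s_n,s_{n+1})$ meeting $(s_{n_j},s_{n_j}+6\gamma_1)$ has length between $\gamma_j/2$ and $2\gamma_j$.

Use the inputs $(t_{n_j},\,t_{n_j}\exp(\gamma_j/4))$ for $j=1,\dots,m$, and let $a=\exp(u)$ with $0<u<5\gamma_1$. The interval
$$\left(u+s_{n_j},\ u+s_{n_j}+\gamma_j/4\right)$$
contains at most one $s_n$, and input $j$ gets label $1$ exactly when it contains one.

Take any open subinterval of $(0,5\gamma_1)$ of length at least $5\gamma_j$. As $u$ ranges over it, $u+s_{n_j}$ sweeps out a whole gap $(s_n,s_{n+1})$. The label of input $j$ is $0$ on the first $\gamma_j/4$ of that gap and $1$ on the last $\gamma_j/4$. So either label can be forced on an open subinterval of length $\gamma_j/4$, which is at least $5\gamma_{j+1}$ when $j<m$. Choosing nested intervals for $j=1,\dots,m$ realizes any labeling. Since $m$ was arbitrary, the VC-dimension is infinite. ∎
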